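# Fundamental Limits of Polynomial Computation with Distributed Linear Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed encoding system, $K$ source nodes send data to $N$ encoding nodes, and up to $\beta$ sources may each distribute $v$ different versions. We study computation on data stored in this way. Each encoding node evaluates a polynomial map $f$ on a linear combination of what it received. For every $f$ of degree at most $d$, a decoder must obtain the values of $f$ on the honest data from any $t$ results. Let

$$R=d(K-1)+1,\qquad S=\sum_{j=1}^{d}\binom{\beta}{j}(v-1)^j\big((d-j)(K-1)+1\big).$$

For linear MDS codes over large finite fields, we show that the smallest $t$ is exactly $\min\{N,R+2S\}$ for zero-error decoding, and exactly $\min\{N,R+S\}$ if the nodes append short randomized tags. For fixed $d$, these values grow polynomially in $\beta$, which contradicts the exponential limit previously stated for Lagrange coding. The MDS assumption can be dropped when $N$ is at least $d+1$ times the threshold. For fixed $d\ge2$ and $\beta$ above a constant, every linear scheme that stores a bounded number of combinations per node and survives the loss of a fixed fraction of the nodes needs $N=\Omega((K+\beta v)(\beta v)^{d-1})$. This is tight over large fields. We also bound the required field size. Finally, we give polynomial-time decoders, at the optimal threshold with tags, and at a polynomially larger threshold over suitable extension fields without them.

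## I. Introduction

Coded computing usually starts from one encoder that sees all the data. A sharded blockchain has no such encoder: the data originate at many sources, and each node encodes its own copy. A dishonest source can then *equivocate*, sending different versions to different nodes, so that the stored symbols no longer form a codeword.

Abadi Khooshemehr and Maddah-Ali [1] introduced this problem. They considered $K$ sources, of which $\beta$ send up to $v$ versions each, and $N$ nodes using a linear MDS code over a large field. They showed that $\min\{N,K+2\beta(v-1)\}$ nodes are necessary and sufficient to retrieve the honest data.

The application behind that model needs more than retrieval. In coded sharding [3], each node applies a verification polynomial $f$ of degree $d$ to its coded block, and the values of $f$ on the original blocks are decoded from the results. With honest sources, Lagrange coding [2] needs $d(K-1)+1$ results.

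With equivocation, the nodes fall into as many as $v^\beta$ classes, according to the versions they received. A decoder that can tell the classes apart may wait until one class is large enough, which takes $v^\beta d(K-1)+1$ results. In [5], this number is stated to be the fundamental limit of Lagrange coding.

In this paper, we determine the limit for every degree. It can be far smaller, because the results of different classes satisfy many linear relations.

**Example 1.** Let $K=3$ and $d=v=2$, and let sources 1 and 2 be adversarial. Write $L_1,L_2,L_3$ for the Lagrange basis polynomials. The results of each of the four classes are evaluations of a polynomial of degree at most 4. These polynomials have the form

$$P_0,\qquad P_0+L_1P_1,\qquad P_0+L_2P_2,\qquad P_0+L_1P_1+L_2P_2+L_1L_2P_{12},$$

where $P_1,P_2$ have degree at most 2 and $P_{12}$ is constant. There are only $5+3+3+1=12$ unknown coefficients. Over a large field, our tagged decoder needs 12 results, while waiting for one class takes 17.

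The gap grows quickly. For $K=100$, $\beta=20$ and $d=v=2$, waiting for one class takes $207{,}618{,}049$ results. The limits proved here are $2{,}389$ with tags and $4{,}579$ without.

### A. Related work

Lagrange coded computing is due to Yu et al. [2], and PolyShard [3] applies it to blockchains. Equivocation was turned into an attack on PolyShard in [4]. It can be prevented by an agreement protocol among the nodes; see [6] for a discussion in the coded setting. As in [1] and [5], our encoding nodes do not communicate with each other.

The closest work is Vers [5], which introduced the computing model used here and the idea of attaching tags to the results. Theorem 1 of its arXiv version states that the limit of Lagrange coding with tags is $v^\beta d(K-1)+1$. Our achievability result shows that the lower-bound half of that statement fails for random evaluation points in a large field, even if the decoder ignores the tags.

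Several of our tools have precedents. The exhaustive decoder extends the one in [1]. Exposing evaluation points one at a time, and trading extra nodes for a smaller field, follows the analysis of random Reed–Solomon codes in [9]. The estimates for products of codewords are standard; see [7], [8]. Interpolation with evaluation points in a subfield is borrowed from Guruswami and Xing [10]. The main new step in the converse is to treat the adversary's choices as an independent transversal problem and apply Rado's theorem [11], [12].

### B. Contributions

1. We find the exact limit for degree-$d$ computation with linear MDS codes over large fields, with and without tags (Sections IV and V-A).
2. We show that no linear code does better when $N$ is at least $d+1$ times this limit (Section V-B).
3. We find the order of the smallest network for fixed $d\ge2$, bounded storage per node, a fixed fraction of missing results, and $\beta$ above a constant (Section V-C).
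4. We give partial answers to the questions in [1] about field size and efficient decoding (Appendices A and B).

Section II sets up the model and Section III states the results. The proofs follow, and Section VI describes what remains open.

## II. Problem Formulation

Let $\mathbb F$ be a finite field with $q$ elements, and let $[n]=\{1,\dots,n\}$. Throughout, $2\le K\le N$, $0\le\beta<K$, $v\ge2$ and $d\ge1$. A *target* is a polynomial map $f:\mathbb F^m\to\mathbb F^p$ of total degree at most $d$, where $m$ and $p$ are arbitrary.

Source $k\in[K]$ sends $X_{nk}\in\mathbb F^m$ to encoding node $n\in[N]$. An unknown set $\mathcal A$ of at most $\beta$ sources is adversarial. An honest source $k$ sends the same vector $X_k$ to every node. A source $a\in\mathcal A$ has versions $X_a^{(0)},\dots,X_a^{(v-1)}$. The *pattern*

$$\pi_n\in\Pi:=\{0,\dots,v-1\}^{\mathcal A}$$

lists the versions that node $n$ receives.

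A *linear code* is a matrix $(g_{nk})\in\mathbb F^{N\times K}$, with rows $g_n$. It is MDS if any $K$ rows are linearly independent. Node $n$ returns

$$y_n=f\Big(\sum_{k=1}^K g_{nk}X_{nk}\Big).$$

A decoder for a set $\mathcal T\subseteq[N]$ reads $(y_n)_{n\in\mathcal T}$ and outputs $K$ vectors. It *succeeds* if the $k$-th output equals $f(X_k)$ for every honest $k$.

- A code is **$t$-correct** if, for every target and every $\mathcal T$ of size $t$, some decoder succeeds for all data and all adversarial behavior.
- A code is **$t$-correct with tags** if the following holds for some $b$ that does not depend on the target. Each node appends $b$ field symbols computed from its received vectors and a random seed. The seed is known to the nodes and the decoder, and is independent of everything the sources do. For every target, there are such tags and decoders that succeed with probability at least $2/3$, for every $\mathcal T$ of size $t$, all data and all adversarial behavior.

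Some restriction on $b$ is necessary, since otherwise a tag could contain all $K$ values $f(X_{nk})$. Let $t^*$ and $t^*_{\rm tag}$ be the smallest $t$ attained by a linear MDS code under the two definitions.

We also consider nodes with more storage. A *code of load $\ell$* gives node $n$ a subspace $E_n\subseteq\mathbb F^K$ of dimension at most $\ell$. The node returns $f(\sum_k w_kX_{nk})$ for every $w\in E_n$. Correctness is defined as above.

## III. Main Results

With $R$ and $S$ as in the abstract, put

$$\tau_1=R+S,\qquad \tau_2=R+2S.$$

In statements involving $c\in\{1,2\}$, the case $c=1$ refers to correctness with tags, and $c=2$ to correctness without tags.

**Theorem 1.** If $q\ge 2N^2(8Nv^{2\beta})^{\tau_2}$, then

$$t^*=\min\{N,\;R+2S\},\qquad t^*_{\rm tag}=\min\{N,\;R+S\}.$$

Both values are attained by Lagrange codes, and tags of $2\beta$ symbols suffice. Both lower bounds hold over every finite field.

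For $d=1$, the first formula is the theorem of [1]. For $\beta=0$, it gives the threshold of [2]. For fixed $d$ and $\beta\ge1$,

$$\tau_2=O\big((K+\beta v)(\beta v)^{d-1}\big). \tag{1}$$

Exponential growth in $\beta$ does occur at high degree, since $\tau_1\ge v^\beta$ when $d\ge\beta$.

**Theorem 2.** Let $c\in\{1,2\}$ and $N\ge(d+1)\tau_c$. Over any finite field, no linear code, MDS or not, is $t$-correct for $t<\tau_c$.

The next result has no MDS assumption and no assumption on $N$.

**Theorem 3.** Let $d\ge2$ and $0<\delta<1$, and put

$$h=\lceil 4d\ell/\delta\rceil,\qquad \Lambda=(v-1)\lfloor\beta/(dh)\rfloor .$$

If a code of load $\ell$ is $t$-correct, with or without tags, for some $t\le(1-\delta)N$, then

$$N>\Lambda^{d-1}\max\Big\{\Lambda,\ \frac{\delta K}{4\ell^2}\Big\}.$$

Fix $d\ge2$, $\delta$ and $\ell$, and let $\beta\ge dh$. By Theorem 3 and (1), the smallest network over a large field that tolerates a $\delta$ fraction of missing results has

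$$N=\Theta\big((K+\beta v)(\beta v)^{d-1}\big).$$

Coded sharding aims at $K=\Theta(N)$. In our model, every linear scheme of bounded load that reaches this goal therefore withstands only $O(1)$ equivocating shards, even when $v=2$.

**Theorem 4.** Let $0<\varepsilon,\delta<1$ and $c\in\{1,2\}$.

1. If $N\ge(1+\varepsilon)\tau_c$ and $q\ge2N^2(8Nv^{2\beta})^{1+1/\varepsilon}$, then some MDS Lagrange code is $t$-correct with $t\le(1+\varepsilon)\tau_c$.
2. If a linear code is $t$-correct, with or without tags, for some $t\le(1-\delta)N$, then $q>\frac{\delta}{2}\big(v^{\lfloor\delta\beta/2\rfloor}-1\big)$.

Consequently, if $\beta\ge2/\delta$ and $(1+\varepsilon)\tau_c\le(1-\delta)N$, the smallest field over which a linear MDS code attains $t\le(1+\varepsilon)\tau_c$ satisfies $\log q=\Theta_{\varepsilon,\delta}(\beta\log v+\log N)$.

The tagged decoder for Theorem 1 runs in polynomial time, whereas the untagged one is exhaustive. A larger threshold allows efficient decoding without tags.

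**Theorem 5.** Let

$$M=\sum_{j=0}^d\binom\beta j(v-1)^j,\qquad t=M\big((M+1)d(K-1)+1\big)\le\tau_1^3.$$

If $N\ge t$, there is a $t$-correct MDS Lagrange code over an extension field with $\log q$ polynomial in $N$. Its decoder is deterministic, uses no tags, and takes time polynomial in $N$ per coordinate of $f$.

## IV. Achievability Proof for $t^*$ and $t^*_{\rm tag}$

### A. Code Construction

Fix distinct $\omega_1,\dots,\omega_K\in\mathbb F$. The Lagrange code [2] with evaluation points $\alpha_1,\dots,\alpha_N$ is

$$g_{nk}=L_k(\alpha_n),\qquad L_k(z)=\prod_{j\ne k}\frac{z-\omega_j}{\omega_k-\omega_j}.$$

It is MDS when the $\alpha_n$ are distinct.

If $N<\tau_c$, choose distinct points with $\alpha_k=\omega_k$ for $k\in[K]$. Node $k$ then returns $f(X_{kk})$, so the code is $N$-correct. The remaining case of Theorem 1 follows from the next proposition with $\lambda=0$ and $\eta=1/2$.

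**Proposition 1.** Let $c\in\{1,2\}$, let $\lambda\ge0$ be an integer with $t=\tau_c+\lambda\le N$, and let $0<\eta<1$. Suppose that

$$q\ge\eta^{-1}N^2(8Nv^{2\beta})^{t/(\lambda+1)}. \tag{2}$$

If the $\alpha_n$ are independent and uniform in $\mathbb F$, then with probability at least $1-\eta$ the code is MDS and $t$-correct. For $c=1$, the tags have $2\beta$ symbols.

We decode each coordinate of $f$ separately, so we may assume $p=1$. Put $r=d(K-1)$.

For $\sigma,\pi\in\Pi$, write $\sigma\preceq\pi$ if $\sigma_a\in\{0,\pi_a\}$ for all $a$. This is a partial order. Let $|\sigma|$ be the number of nonzero entries of $\sigma$, and let $L_\sigma=\prod_{a:\sigma_a\ne0}L_a$.

Let $V_{\mathcal A}$ be the space of tuples of polynomials $P=(P_\sigma)_{|\sigma|\le d}$ with $\deg P_\sigma\le(d-|\sigma|)(K-1)$. The component $P_0$ has $R$ coefficients, and the other components together have at most $S$. Define

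$$\Phi_\pi(P)=\sum_{\sigma\preceq\pi,\ |\sigma|\le d}L_\sigma P_\sigma .$$

This polynomial has degree at most $r$. Since $L_a(\omega_k)=0$ for $a\neq k$,

$$\Phi_\pi(P)(\omega_k)=P_0(\omega_k)\qquad\text{for all }\pi\text{ and all }k\notin\mathcal A. \tag{3}$$

**Lemma 1.** For any target, honest data and versions, there is $P\in V_{\mathcal A}$ such that $y_n=\Phi_{\pi_n}(P)(\alpha_n)$ for all $n$, and $P_0(\omega_k)=f(X_k)$ for all $k\notin\mathcal A$.

*Proof.* Write $X_k^{(0)}=X_k$ for honest $k$. A node $n$ with pattern $\pi$ stores $u_\pi(\alpha_n)$, where

$$u_\pi(z)=\sum_{k=1}^K L_k(z)X_k^{(0)}+\sum_{a\in\mathcal A}\sum_{i=1}^{v-1}\mathbf 1[\pi_a=i]\,L_a(z)\big(X_a^{(i)}-X_a^{(0)}\big).$$

Expand $f(u_\pi(z))$. Each term is a constant times at most $d$ basis polynomials and at most $d$ indicators. The product of the indicators is either identically zero or equal to $\mathbf 1[\sigma\preceq\pi]$ for some $|\sigma|\le d$. In the latter case, the polynomial part is $L_\sigma$ times a polynomial of degree at most $(d-|\sigma|)(K-1)$.

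Collecting terms gives $f(u_\pi)=\Phi_\pi(P)$, with $P$ independent of $\pi$. Evaluating at $\omega_k$ and using (3) gives the last claim. ∎

### B. Decoding Algorithm

**Without tags.** An *explanation* of the results consists of a set $\mathcal A'$ of at most $\beta$ sources, patterns $\pi'_n$ on $\mathcal A'$, and a tuple $P'\in V_{\mathcal A'}$ such that

$$\Phi_{\pi'_n}(P')(\alpha_n)=y_n,\qquad n\in\mathcal T. \tag{4}$$

For each $k$, the decoder searches for an explanation with $k\notin\mathcal A'$ and outputs $P'_0(\omega_k)$. If there is none, it outputs zero.

**With tags.** The seed is a uniformly random linear form $\theta:\mathbb F^m\to\mathbb F$. Node $n$ computes $s_n=(\theta(X_{nk}))_{k\in[K]}$. Its tag is $Hs_n$, where $H$ is a $2\beta\times K$ Vandermonde matrix on distinct nonzero elements. The decoder proceeds as follows.

1. Fix $n_1\in\mathcal T$. Each vector $s_n-s_{n_1}$ is supported on $\mathcal A$, so it has weight at most $\beta$. Recover it from $H(s_n-s_{n_1})$ by Reed–Solomon syndrome decoding [14].
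2. Let $\mathcal A'$ be the set of sources whose entry is not constant over $\mathcal T$. Number the distinct values of each such entry to obtain the patterns $\pi'_n$.
3. Find any solution $P'$ of the linear system (4), and output $P'_0(\omega_k)$ for all $k$.

These steps take polynomial time.

### C. Correctness Proof

The system (4) may be rank deficient, because the adversary controls how many nodes receive each pattern. By (3), however, it suffices to determine the polynomial of a single node.

**Lemma 2.** Let $V$ be an $\mathbb F$-space of dimension at most $\tau$, where $\tau\geq 1$, and let $t=\tau+\lambda$. Let $\Phi_1,\dots,\Phi_t$ be fixed linear maps from $V$ to the polynomials of degree at most $r'$. Draw $\alpha_1,\dots,\alpha_t$ independently and uniformly. Except with probability at most $2^t(r'/q)^{\lambda+1}$, there is an index $n_0$ such that, for all $u\in V$,

$$\Phi_n(u)(\alpha_n)=0\ \text{ for all }n\quad\Longrightarrow\quad\Phi_{n_0}(u)\text{ is the zero polynomial}.$$

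*Proof.* Let $V_i$ be the solution space of the first $i$ equations, with $V_0=V$. Call step $i$ a *stall* if $\Phi_i(V_{i-1})\ne0$ and $V_i=V_{i-1}$.

Condition on $\alpha_1,\dots,\alpha_{i-1}$. If $\Phi_i(V_{i-1})\neq 0$, fix a nonzero polynomial in this space. A stall requires $\alpha_i$ to be one of its roots, so it has conditional probability at most $r'/q$. Hence at least $\lambda+1$ stalls occur with probability at most $2^t(r'/q)^{\lambda+1}$.

Suppose that no suitable $n_0$ exists. Then $\Phi_i(V_t)\ne0$, and therefore $\Phi_i(V_{i-1})\ne0$, for every $i$. Since $V_t\ne0$, the dimension drops at most $\tau-1$ times. The remaining steps, at least $\lambda+1$ in number, are stalls. ∎

*Proof of Proposition 1.*

**Case 1: $c=2$.** Fix $\mathcal T$, two sets $\mathcal A,\mathcal A'$ of size at most $\beta$, and patterns $\pi_n,\pi'_n$ for $n\in\mathcal T$. Apply Lemma 2 to

$$V=\{(Q,Q')\in V_{\mathcal A}\oplus V_{\mathcal A'}:Q'_0=0\},\qquad \Phi_n(Q,Q')=\Phi_{\pi_n}(Q)-\Phi_{\pi'_n}(Q').$$

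Here $\dim V\le R+2S$.

There are at most $N^t4^Kv^{2\beta t}$ choices of the fixed objects, and $K\le t$ and $r<N$. By (2), the conclusion of Lemma 2 holds for all of them except with probability

$$(8Nv^{2\beta})^t(r/q)^{\lambda+1}\le(\eta/N)^{\lambda+1}\le\eta/2.$$

The points are distinct except with probability $\binom N2/q\le\eta/2$. Fix points with both properties. Neither property involves the target or the data.

Let $k$ be honest. By Lemma 1, the true scenario gives an explanation $(\mathcal A,\pi,P)$ with $k\notin\mathcal A$. Let $(\mathcal A',\pi',P')$ be any explanation with $k\notin\mathcal A'$.

Subtract $P'_0$ from the zeroth components of both $P$ and $P'$. The result is an element of $V$ that satisfies all $t$ equations in Lemma 2. Hence $\Phi_{\pi_{n_0}}(P)=\Phi_{\pi'_{n_0}}(P')$ for some $n_0\in\mathcal T$. Evaluating at $\omega_k$ gives $P'_0(\omega_k)=P_0(\omega_k)=f(X_k)$.

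**Case 2: $c=1$.** Use the same union bound with $V=V_{\mathcal A'}$ and $\Phi_n=\Phi_{\pi'_n}$. Now $\dim V\le R+S$.

The form $\theta$ separates the distinct versions of every source except with probability $\beta\binom v2/q\le1/3$. When it does, $\mathcal A'\subseteq\mathcal A$, and the patterns $\pi'_n$ describe exactly what the nodes in $\mathcal T$ received. Lemma 1 then gives a solution of (4) with the correct honest values. Lemma 2, applied to the difference of two solutions, and (3) show that every solution has these values. ∎

## V. Converse Proof

We first reduce an attack to a statement in linear algebra. Fix a set $\mathcal A$ of at most $\beta$ sources and a victim $k\notin\mathcal A$.

A *scalar scenario* $x$ assigns a field element to each honest source and to each version of each adversarial source. It defines a function on $\mathbb F^K\times\Pi$ by

$$\psi_x(w,\pi)=\sum_{j\notin\mathcal A}w_jx_j+\sum_{a\in\mathcal A}w_ax_a^{(\pi_a)}.$$

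These functions form a vector space $\Psi$. It contains every linear form in $w$, and every function $\mathbf 1[\pi_a=i]\,w_a$.

Let $\mathcal F_1$ be the span of all products of $d$ members of $\Psi$. Let $\mathcal F_2$ consist of the functions $F(w,\pi)-F'(w,\pi')$ with $F,F'\in\mathcal F_1$. Thus $\mathcal F_c$ is a space of functions on $\mathbb F^K\times\Pi^c$. Write $*$ for the point $(e_k,0)$ of this domain, where $e_k$ is the $k$-th unit vector.

**Lemma 3.** Let $c\in\{1,2\}$. Suppose that there are $\xi_n\in\Pi^c$ for $n\in\mathcal T$, and $F\in\mathcal F_c$ with $F(*)\ne0$, such that $F(w,\xi_n)=0$ whenever node $n\in\mathcal T$ uses the combination $w$. Then the code is not $t$-correct for any $t\le|\mathcal T|$.

*Proof.* We may assume $|\mathcal T|=t$. Consider the target

$$f_s(X)=\sum_{i=1}^sX[i,1]X[i,2]\cdots X[i,d],\qquad X\in\mathbb F^{s\times d}.$$

Honest data and versions for $f_s$ amount to $sd$ scalar scenarios $x[i,j]$. Put $\widetilde F=\sum_i\prod_j\psi_{x[i,j]}$. A node with pattern $\pi$ that uses the combination $w$ returns $\widetilde F(w,\pi)$. The victim wants $\widetilde F(*)$.

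The products that span $\mathcal F_1$ are closed under scalar multiplication. Hence every element of $\mathcal F_1$ occurs as $\widetilde F$ once $s\ge\dim\mathcal F_1$. For $c=2$, the hypothesis therefore gives two scenarios with identical results on $\mathcal T$ and different values of $f_s(X_k)$. Source $k$ is honest in both, so no decoder succeeds on both.

For $c=1$, use the patterns $\xi_n$, and draw all honest data and versions independently and uniformly. Then $\widetilde F$ is an $s$-step random walk on the finite additive group $\mathcal F_1$. The support of a step contains zero and generates the group, so the distribution of $\widetilde F$ tends to uniform as $s\to\infty$. Under the uniform distribution, $\widetilde F(*)$ is uniform and independent of the results, as one sees by adding multiples of $F$.

Suppose that tags of length $b$ suffice. Let the target consist of $p=tb+1$ copies of $f_s$ on disjoint coordinates. Any estimate of $f(X_k)$ from the results and the seed alone is correct with probability at most $q^{-p}+o(1)$ as $s\to\infty$. On the other hand, guessing the tags and running the decoder succeeds with probability at least $\frac23q^{-tb}>q^{-p}$. This is a contradiction for large $s$. ∎

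We use the following form of Rado's theorem [11], due to Perfect [12].

> Let $\mathcal V_1,\dots,\mathcal V_N$ be finite sets of vectors. The largest number of linearly independent vectors that can be selected, at most one from each set, is
> $$\min_{U\subseteq[N]}\Big\{\operatorname{rank}\bigcup_{n\in U}\mathcal V_n+N-|U|\Big\}.$$

For $U\subseteq[N]$ and $|\sigma|\le d$, let $C_\sigma(U)\subseteq\mathbb F^U$ be the span of the vectors

$$\Big(\varphi_1(g_n)\cdots\varphi_{d-|\sigma|}(g_n)\prod_{a:\sigma_a\ne0}g_{na}\Big)_{n\in U}, \tag{5}$$

where the $\varphi_j$ range over linear forms on $\mathbb F^K$. Put

$$\rho_c(U)=\dim C_0(U)+c\sum_{1\le|\sigma|\le d}\dim C_\sigma(U).$$

**Lemma 4.** For $c\in\{1,2\}$, every $t$-correct linear code satisfies

$$t\ge\min_{U\subseteq[N]}\{\rho_c(U)+N-|U|\}.$$

*Proof.* **Step 1.** Let $\mathcal V_n$ be the set of linear functionals on $\mathcal F_c$ given by evaluation at $(g_n,\xi)$, for $\xi\in\Pi^c$. The rank of $\bigcup_{n\in U}\mathcal V_n$ is the dimension of the space of functions $(n,\xi)\mapsto F(g_n,\xi)$ on $U\times\Pi^c$.

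Let $\chi_\sigma(\pi)=\mathbf 1[\sigma\preceq\pi]$. Multiply $d-|\sigma|$ linear forms by the functions $\mathbf 1[\pi_a=\sigma_a]w_a$, one for each $a$ with $\sigma_a\ne0$. For $c=1$, this shows that the space of functions contains $C_\sigma(U)\otimes\chi_\sigma$.

The $\chi_\sigma$ are linearly independent, because the incidence matrix of a partial order is unitriangular in a suitable ordering. The sum of these subspaces is therefore direct.

For $c=2$, use the functions $1$, $\chi_\sigma(\pi)$ and $\chi_\sigma(\pi')$, with $1\le|\sigma|\le d$. Setting $\pi'=0$, and then $\pi=0$, shows that they are independent. In both cases the rank is at least $\rho_c(U)$.

**Step 2.** Suppose that the minimum in the lemma exceeds $t$. By the Rado–Perfect theorem, there are $t+1$ distinct nodes, and a choice $\xi_n$ for each, whose evaluation functionals are independent.

The spans of the $t$-element subsets of these functionals have zero intersection. Evaluation at $*$ is a nonzero functional, since $w_k^d\in\mathcal F_c$. It therefore lies outside the span for some set $\mathcal T$ of $t$ nodes.

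By duality, some $F\in\mathcal F_c$ vanishes at $(g_n,\xi_n)$ for all $n\in\mathcal T$ and has $F(*)\ne0$. This contradicts Lemma 3. ∎

In the next two subsections, $|\mathcal A|=\beta$. There are then $\binom\beta j(v-1)^j$ patterns $\sigma$ with $|\sigma|=j$. Hence $\rho_c(U)\ge\tau_c$ whenever

$$\dim C_\sigma(U)\ge(d-|\sigma|)(K-1)+1\qquad\text{for all }|\sigma|\le d. \tag{6}$$

### A. Converse proof for MDS codes

Consider at most $i(K-1)+1$ nodes, and single out one of them, $n$. Split the others into $i$ sets of size at most $K-1$. By the MDS property, for each set there is a linear form that vanishes on its rows but not on $g_n$. The product of these forms is nonzero only at $n$. Thus products of $i$ linear forms span all functions on such a set of nodes.

If $|U|\le R$, taking $i=d$ gives $\rho_c(U)\ge\dim C_0(U)=|U|$.

Suppose instead that $|U|\ge R$. Each column of an MDS matrix has at most $K-1$ zeros. The last factor in (5) is therefore nonzero on at least

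$$R-|\sigma|(K-1)=(d-|\sigma|)(K-1)+1$$

nodes of $U$. Taking $i=d-|\sigma|$ gives (6).

In both cases, $\rho_c(U)+N-|U|\ge\min\{N,\tau_c\}$. Lemma 4 completes the proof of Theorem 1. ∎

### B. Converse proof for arbitrary linear codes with $N\ge(d+1)\tau_c$

Suppose that a code is $t$-correct with $t<\tau_c$.

**Step 1.** Any $t$ rows have rank $K$. Otherwise, a nonzero linear form $\varphi$ vanishes on them. Choose a victim $j$ with $\varphi(e_j)\ne0$, and apply Lemma 3 with no adversarial sources and $F=\varphi^d$.

Rank is unchanged by field extension. Hence, over the algebraic closure $\overline{\mathbb F}$, every nonzero linear form vanishes on at most $t-1$ rows.

**Step 2.** Let $|U|>d(t-1)$ and $i=d-|\sigma|$. By Step 1, the vector (5) is nonzero for all nonzero forms $\varphi_1,\dots,\varphi_i$ over $\overline{\mathbb F}$. This proves (6) when $i=0$.

For $i\ge1$, we use the argument of Hopf's lemma. Formula (5) defines a linear map on $(\overline{\mathbb F}^K)^{\otimes i}$ of rank $\dim C_\sigma(U)$. Its kernel contains no nonzero pure tensor. The pure tensors form a projective variety of dimension $i(K-1)$, and such a variety meets the intersection of any $i(K-1)$ hyperplanes [13, Theorem I.7.2]. The rank therefore exceeds $i(K-1)$, which is (6).

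**Step 3.** If $|U|>d(t-1)$, then $\rho_c(U)\ge\tau_c$ by Step 2. Otherwise $N-|U|\ge\tau_c$. Lemma 4 gives $t\ge\tau_c$, a contradiction. This proves Theorem 2. ∎

### C. Converse proof for codes of load $\ell$

We prove Theorem 3 by constructing the function in Lemma 3 directly, with $c=1$. We may assume $\Lambda\ge1$. Put $\gamma=\lceil\delta K/(4\ell^2)\rceil$, and suppose for contradiction that $N\le\Lambda^d$ or $N\le\gamma\Lambda^{d-1}$.

**Step 1: grouping the nodes.** We find a subspace $Z\subseteq\mathbb F^K$ with $\dim Z<K/2$, and at most $\lceil N/\gamma\rceil$ disjoint groups of nodes, with two properties. The groups cover all but at most $\delta N/2$ nodes. Within each group, the images $\overline E_n$ of the $E_n$ in $\mathbb F^K/Z$ form a direct sum.

Start with $Z=0$. Build the groups one after another, adding any unused node that keeps the current sum direct, and closing a group when it has $\gamma$ members. Stop when at most $\delta N/2$ nodes are unused.

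Suppose the procedure gets stuck earlier. The current group then has at most $\gamma-1$ members, and its sum meets $\overline E_n$ nontrivially for more than $\delta N/2$ nodes $n$. Add the subspaces of this group to $Z$, discard all groups, and restart.

Each restart lowers $\sum_n\dim\overline E_n$ by more than $\delta N/2$. This sum is initially at most $N\ell$, so there are fewer than $2\ell/\delta$ restarts. At the end,

$$\dim Z\le2(\gamma-1)\ell^2/\delta<K/2.$$

**Step 2: addresses.** A *label* is a pair $(u,i)$ with $1\le u\le\lfloor\beta/(dh)\rfloor$ and $i\in[v-1]$. There are $\Lambda$ labels. Give each node an *address* consisting of $d$ labels, as follows.

- **Case 1: $N\le\Lambda^d$.** Use distinct addresses.
- **Case 2: $N\le\gamma\Lambda^{d-1}$.** There are at most $\Lambda^{d-1}$ groups. Let two grouped nodes share their first $d-1$ labels exactly when they are in the same group. Choose all remaining labels arbitrarily.

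**Step 3: the adversary.** Choose uniformly at random a victim $k$ and disjoint sets $B_{j,u}\subseteq[K]\setminus\{k\}$ of size $h$, for $j\in[d]$ and $1\le u\le\lfloor\beta/(dh)\rfloor$. Their union is $\mathcal A$. If the $j$-th label of a node is $(u,i)$, it receives version $i$ from the sources in $B_{j,u}$, and version 0 from the sources in $B_{j,u'}$ for $u'\ne u$.

Call node $n$ *good* if the following holds for every $j$, where $(u,i)$ is its $j$-th label: on $E_n$, the form $w_k$ is a linear combination of the forms $w_a$ with $a\in B_{j,u}$.

Among $h+1$ vectors in a space of dimension at most $\ell$, at most $\ell$ lie outside the span of the others. By symmetry, a node fails to be good with probability at most $d\ell/(h+1)<\delta/4$. By Markov's inequality, more than $\delta N/2$ nodes fail with probability at most $1/2$. Also, $\Pr(e_k\in Z)<1/2$. Fix a choice for which neither event occurs.

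For a good node $n$ with $j$-th label $(u,i)$, write $w_k=\sum_{a\in B_{j,u}}\mu_aw_a$ on $E_n$, and define

$$\phi_{nj}(w,\pi)=\sum_{a\in B_{j,u}}\mu_a\mathbf 1[\pi_a=i]\,w_a\in\Psi.$$

This function equals $w_k$ on $E_n\times\{\pi_n\}$. It vanishes at $*$, and at the pattern of every node with a different $j$-th label.

**Step 4: the attack.** In Case 1, take

$$F=w_k^d-\sum_{n\text{ good}}\ \prod_{j=1}^d\phi_{nj}.$$

In Case 2, choose a linear form $\varphi$ that vanishes on $Z$ and has $\varphi(e_k)=1$. By Step 1, each grouped node $n$ has a linear form $\varphi_n$ that equals $\varphi$ on $E_n$ and vanishes on the other subspaces of its group. Take

$$F=w_k^{d-1}\varphi(w)-\sum_{n\text{ good and grouped}}\varphi_n(w)\prod_{j=1}^{d-1}\phi_{nj}.$$

In both cases $F\in\mathcal F_1$, and $F(*)=1$ because $d\ge2$.

Let $n$ be good and grouped. On $E_n\times\{\pi_n\}$, the summand indexed by $n$ cancels the first term, and every other summand vanishes. There are at least $(1-\delta)N\ge t$ such nodes. This contradicts Lemma 3 and proves Theorem 3. ∎

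## VI. Discussion and Concluding Remarks

Equivocation adds $S$ unknown coefficients to a Lagrange-coded computation. Theorem 1 shows that, for $N$ large enough, each costs one extra result when tags reveal the patterns, and two when the decoder must also compare competing patterns.

### A. Encoding nodes that return wrong results

Suppose that up to $e$ results are arbitrary, that $N\ge R+2S+2e$, and that $q$ is as in Theorem 1. The zero-error limit for linear MDS codes is then $R+2S+2e$.

For achievability, two explanations that each match all but $e$ of these results agree on at least $R+2S$ nodes, and Section IV-C applies. For the converse, Section V-A gives two conflicting scenarios that agree on $R+2S-1$ nodes. Changing $e$ results in each makes them agree on $2e$ further nodes.

### B. Particular targets and random data

Our converses use the target $f_s$, which is the inner product when $d=2$, or parallel copies of it. Other individual targets may have smaller thresholds.

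The converse with tags holds even for uniformly random data that the adversary does not know. The converse without tags uses the zero-error requirement of [1]. We have not determined the untagged limit for $d\ge2$ when the honest data are random and a small error probability is allowed.

### C. Decoding complexity, field size and load

Three questions remain open. The first is polynomial-time decoding without tags at exactly $R+2S$. The second is the smallest field that attains the exact threshold. The third is the optimal dependence on $\ell$ in Theorem 3.

## Appendix A: Proof of Theorem 4

For part 1, apply Proposition 1 with $\lambda=\lfloor\varepsilon\tau_c\rfloor$ and $\eta=1/2$. Then $t/(\lambda+1)\le1+1/\varepsilon$.

For part 2, put $\nu=\lfloor\delta\beta/2\rfloor$, and suppose that $q\le\frac\delta2(v^\nu-1)$. Call a node *light* if at most $\nu$ of its first $\beta+1$ coefficients are nonzero. By averaging, some $k\in[\beta+1]$ has $g_{nk}\ne0$ for at most $\nu N/(\beta+1)\le\delta N/2$ light nodes. Let $\mathcal A=[\beta+1]\setminus\{k\}$.

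Consider a scalar scenario with $x_k=1$, in which all other honest values and all versions $x_a^{(0)}$ are zero. Draw the remaining versions independently and uniformly. A node with $g_{nk}=0$ has $\psi_x(g_n,0)=0$.

If node $n$ is not light, select $\nu$ sources $a\in\mathcal A$ with $g_{na}\ne0$. There are $v^\nu-1$ nonzero patterns $\pi$ supported on these sources. Their values $\psi_x(g_n,\pi)$ are affine functions of the random versions, with distinct nonempty sets of variables. They are therefore uniform and pairwise independent.

The number of these values that vanish has mean $\mu=(v^\nu-1)/q$ and variance at most $\mu$. By Chebyshev's inequality, none vanishes with probability at most $1/\mu\le\delta/2$.

Hence, for some $x$, all but at most $\delta N$ nodes have a pattern at which $\psi_x$ vanishes. Lemma 3, with $c=1$ and $F=\psi_x^d$, gives a contradiction.

For the final assertion, part 2 gives $\log q=\Omega_\delta(\beta\log v)$ when $\beta\ge2/\delta$. An MDS code with $K\ge2$ also has $q\ge N-K+1$ [14, Chapter 11]. Since $K\le t\le(1-\delta)N$, this gives $q>\delta N$. Part 1 supplies the matching upper bound. ∎

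## Appendix B: Proof of Theorem 5

The inequality $t\le\tau_1^3$ follows from $t\le M(M+1)R$ and $M+1\le S+2\le\tau_1$.

**Code construction.** Let $\mathbb F_0$ be the smallest field of characteristic 2 with at least $2N^2(8Nv^{2\beta})^t$ elements. Let $\mathbb F=\mathbb F_0(\omega)$ have degree $D=Mr+1$ over $\mathbb F_0$, where $r=d(K-1)$. Then $\log q$ is polynomial in $N$. Choose distinct $\omega_k\in\omega+\mathbb F_0$, so that each has degree $D$ over $\mathbb F_0$. Draw the $\alpha_n$ independently and uniformly from $\mathbb F_0$.

For each choice of $\mathcal T$, $\mathcal A$ and patterns, apply Lemma 2 over $\mathbb F_0$ with $\lambda=0$. Take $V$ to be the space of tuples $(u_\sigma)_{|\sigma|\le d}$ of polynomials of degree at most $(M+1)r$, and take

$$\Phi_n(u)=\sum_{\sigma\preceq\pi_n,\ |\sigma|\le d}u_\sigma.$$

We have $\dim V\le t$ and $(M+1)r<N$. The union bound of Section IV-C therefore gives distinct points for which the conclusion of Lemma 2 holds for all choices. Fix such points.

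**Decoding algorithm.** A basis of $\mathbb F$ over $\mathbb F_0$ identifies $\mathbb F[z]$ with $\mathbb F_0[z]^D$ as an $\mathbb F_0[z]$-module. This identification commutes with evaluation at each $\alpha_n$. For each coordinate of $f$, the decoder does the following.

1. Compute the space $\mathcal B$ of all $B\in\mathbb F_0[z]^{1+D}$ of degree at most $Mr$ such that $B(\alpha_n)\cdot(1,y_n)=0$ for every $n\in\mathcal T$.
2. Find $\widehat P\in\mathbb F[z]$ of degree at most $r$ such that $B\cdot(1,\widehat P)=0$ for every $B\in\mathcal B$.
3. Output $\widehat P(\omega_1),\dots,\widehat P(\omega_K)$.

Steps 1 and 2 are linear systems over $\mathbb F_0$ of size polynomial in $N$.

**Correctness.** Take $P$ from Lemma 1. Put $Q_0=(1,P_0)$, and $Q_\sigma=(0,L_\sigma P_\sigma)$ for $1\le|\sigma|\le d$. These are at most $M$ vectors, each of degree at most $r$, and

$$\sum_{\sigma\preceq\pi_n,\ |\sigma|\le d}Q_\sigma(\alpha_n)=(1,y_n). \tag{7}$$

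For every $B\in\mathcal B$, the tuple $u_\sigma=B\cdot Q_\sigma$ lies in $V$ and satisfies all equations of Lemma 2. The index $n_0$ in that lemma does not depend on $u$. Hence $\widehat P=\Phi_{\pi_{n_0}}(P)$ is a solution in Step 2.

Now let $\widehat P$ be any solution. By Cramer's rule, the annihilator of the $Q_\sigma$ over $\mathbb F_0(z)$ is spanned by polynomial vectors of degree at most $Mr$. These vectors belong to $\mathcal B$ by (7). Thus $(1,\widehat P)$ lies in the $\mathbb F_0(z)$-span of the $Q_\sigma$. Comparing first coordinates shows that $\widehat P-P_0$ lies in the span of the $L_\sigma P_\sigma$ with $\sigma\ne0$.

Choose a maximal independent subset of these vectors and a nonzero maximal minor $\Delta\in\mathbb F_0[z]$ of it. If the subset is empty, take $\Delta=1$. Then $\deg\Delta<D$, and Cramer's rule gives

$$\Delta\,(\widehat P-P_0)=\sum_{\sigma\ne0}c_\sigma L_\sigma P_\sigma,\qquad c_\sigma\in\mathbb F_0[z].$$

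For honest $k$, the right side vanishes at $\omega_k$. Since $\omega_k$ has degree $D$ over $\mathbb F_0$, we have $\Delta(\omega_k)\ne0$. Therefore $\widehat P(\omega_k)=P_0(\omega_k)=f(X_k)$. ∎
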